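# The Depth of a Reasoning Layer Is a Quantum Adversary Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid deep architecture passes the energy produced by a neural module to an unrolled algorithm. Chen, Zhang, Reisinger and Song bounded its approximation error by the convergence rate of that algorithm. Their bound does not say how many steps are necessary, since the neural module can be trained to compensate for a truncated solver. We determine the necessary depth, up to constant factors, for every binary task, when the neural module perceives its input patch by patch. For Nesterov's method it is the quantum query complexity of the task, and for gradient descent it is the square of that quantity. For a contractive ReLU recurrent cell it is Ambainis's positive-weight adversary bound, which is never larger and can be unboundedly smaller. For example, checking that $m$ symbols are distinct takes $\Theta(m^{4/3})$ gradient steps, $\Theta(m^{2/3})$ accelerated steps, or $\Theta(m^{1/2})$ recurrent steps. We also obtain tight bounds for gradient descent on general convex energies, and an exponential gap in sample complexity between algorithm layers and recurrent layers.

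## 1 Introduction

Many models divide a task between perception and reasoning. In visual Sudoku, a network reads each cell of the puzzle, and an optimization layer combines the readings under rules shared by all puzzles [2]. Chen et al. [1] studied models in which a **neural module** outputs a quadratic energy and a **reasoning module** runs $k$ steps of gradient descent (GD), Nesterov's accelerated gradient method (NAG), or a recurrent cell (RNN).

Their Lemma 4.1 bounds the approximation error by the error of the neural module plus a multiple of the algorithm's convergence rate. They conclude that faster algorithms give more expressive models. They also argue that an RNN represents more and generalizes worse. These comparisons rest on upper bounds and experiments. A model trained end to end need not use the true energy, and its reasoning layer need not converge. This leaves a basic question open.

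> *When the neural module and the reasoning layer are both chosen freely, how many reasoning steps does a given task require?*

Some division of labor must be assumed, because an unrestricted neural module can solve the task alone. We assume the division in the Sudoku example. Each input patch determines its own term of the energy, and the terms are coupled by an arbitrary term that does not depend on the input.

**Summary of results.** The answer is given by two quantities from quantum complexity theory: the general adversary bound $\mathrm{Adv}^\pm(f)$ and the positive-weight adversary bound $\mathrm{Adv}^+(f)\le \mathrm{Adv}^\pm(f)$.

- **Can retraining beat the convergence rate?** Not in the worst case. The GD and NAG rates in [1, Lemma 4.1] are optimal up to constants in the exponent (Theorem 4.1).
- **How many steps?** For every task $f$, the least depth is $\Theta(\mathrm{Adv}^\pm(f)^2)$ for GD and $\Theta(\mathrm{Adv}^\pm(f))$ for NAG. No linear first-order layer beats NAG by more than a constant on any task (Theorem 4.2).
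- **What does an RNN gain?** In the stable region of [1], the least depth is $\Theta(\mathrm{Adv}^+(f))$. These cells converge more slowly than NAG, yet they can need unboundedly fewer steps (Theorem 4.3).
- **What does it cost?** At fixed depth, GD and NAG models are learnable from polynomially many samples. Stable RNN models of depth 100 can require exponentially many (Theorem 5.1).
- **Do quadratic energies lose anything?** Yes. With convex energies, the GD depth drops to $\Theta(\mathrm{Adv}^+(f)^2)$ (Theorem 6.1).

**Contributions and limitations.** To our knowledge, these are the first depth bounds for reasoning layers that are tight task by task. Depth counts gradient evaluations. The dimension of the energy and the size of the cell are unrestricted. This strengthens the lower bounds, but our constructions can be exponentially large, and we do not show that training finds them. All models are classical.

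**Related theoretical works.** Lower bounds in optimization [8, 9] concern minimizing a given energy, so they do not cover a model that learns a different one. Liu et al. [10] characterize the maps that regular implicit models represent at infinite depth. Our question is the least finite depth.

The adversary bounds come from [3, 4, 5], and $\mathrm{Adv}^\pm$ characterizes quantum query complexity [6, 7]. Our results for GD and NAG build on known links between matrix functions and quantum algorithms [11, 12, 13]. Their lower bounds in Theorem 4.2 could also be derived by quantum simulation [11], though we give a direct proof. Montanaro and Shao [13] construct a hard matrix for each matrix function, whereas we fix the task and optimize over the matrices. Our quadratic construction is a regularized span program [6, 7, 14]. Its convex version replaces a subspace by a cone, as was done for monotone circuit size in [15].

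The RNN and convex results concern layers that can use fewer steps than any quantum algorithm. It is known that $\mathrm{Adv}^+$ uses only pairwise distinguishability [5]. We show that it survives nonlinear contractions and that one weight-tied cell attains it. The construction borrows from Belovs and Yolcu [16] the idea of a catalyst vector that is never prepared. It also needs an exact, finite version of the universality of norm-constrained ReLU networks [17, 18], which we prove for completeness.

## 2 Setting: Local Perception and Global Reasoning

An input $x=(x_1,\dots,x_m)$ consists of $m$ patches from a finite alphabet $\Sigma$. A task is a nonconstant function $f:\mathcal X\to\{\pm1\}$ with $\mathcal X\subseteq\Sigma^m$. Overlapping patches are covered by letting $\mathcal X$ contain only consistent tuples.

Let $0<\mu<L$ and $\kappa=L/\mu$. Write $\mathcal S_{\mu,L}$ for the symmetric matrices with spectrum in $[\mu,L]$. All norms are Euclidean or spectral.

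**Problem setting.** As in [1], the energy is $\frac12y^\top Q_\theta(x)y+b^\top y$, where $b$ does not depend on $x$. We call the neural module *local* if
$$Q_\theta(x)=(1-\alpha)D_0+\alpha\,\mathrm{diag}\big(D_1(x_1),\dots,D_m(x_m)\big),\tag{1}$$
with $\alpha\in[0,1]$ and $D_0,D_i(a)\in\mathcal S_{\mu,L}$. The block sizes, the maps $D_i$ and the dense coupling $D_0$ are arbitrary.

**Reasoning layers.** We use the layers of [1]. The exact layer is $\mathtt{Opt}(Q,b)=-Q^{-1}b$. The others start at zero and output $\mathtt{Alg}^k(Q,b)=y_k$.

- $\mathtt{GD}$: $y_{t+1}=y_t-s(Qy_t+b)$, with $0<s\le 2/(\mu+L)$.
- $\mathtt{NAG}$: $y_{t+1}=z_t-s(Qz_t+b)$ and $z_{t+1}=y_{t+1}+\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}(y_{t+1}-y_t)$, with $0<s\le4/(\mu+3L)$.
- $\mathtt{RNN}$: $y_{t+1}=V\sigma\big(W^\ell\cdots\sigma(W^1_1y_t+W^1_2(Qy_t+b))\big)$, with $\sigma=\mathrm{ReLU}$ and weights $\phi$ in the stable region
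$$c_\phi:=\sup_{Q\in\mathcal S_{\mu,L}}\|V\|\,\|W_1^1+W_2^1Q\|\prod_{l=2}^\ell\|W^l\|<1.$$

A depth-$k$ layer is *linear* if it outputs $p(Q)b$ for a fixed polynomial $p$ of degree less than $k$. This includes GD, NAG and all learned schedules of step sizes and momenta.

**Solving a task.** The output scale of a model is
$$M=\sup\{\|\mathtt{Alg}^t(Q,b)\|:\ t\le k,\ Q\in\mathcal S_{\mu,L}\}.$$
For $\mathtt{Opt}$ it is $M=\|b\|/\mu$, as in [1]. Fix a margin $\gamma\in(0,1/8]$. A model *solves* $f$ if $M>0$ and some unit vector $w$ and threshold $\tau$ satisfy
$$f(x)\big(\langle w,\mathtt{Alg}^k(Q_\theta(x),b)\rangle-\tau\big)\ge\gamma M\qquad\text{for all }x\in\mathcal X.\tag{2}$$

Let $k_{\mathtt{Alg}}(f)$ be the least depth at which $f$ is solved, over all $\mu,L,b$, local modules and layer parameters. Let $\kappa_{\mathtt{Opt}}(f)$ be the infimum of the $\kappa$ for which the exact layer solves $f$. Constants in $\Theta(\cdot)$ depend only on $\gamma$.

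## 3 Properties of Tasks

Write $\Delta(x,x')=\{i:x_i\ne x_i'\}$. We use the minimization forms of the two adversary bounds.

**(I) The general adversary bound** $\mathrm{Adv}^\pm(f)$ is the minimum of $\max_x\sum_i\|u_{x,i}\|^2$ over real vectors $u_{x,i}$ such that
$$\sum_{i\in\Delta(x,x')}\langle u_{x,i},u_{x',i}\rangle=1\qquad\text{whenever }f(x)\ne f(x').\tag{3}$$
It equals the bounded-error quantum query complexity of $f$ up to absolute constant factors [6, 7].

**(II) The positive-weight adversary bound** $\mathrm{Adv}^+(f)$ is the minimum of $\max_x\sum_iu_{x,i}^2$ over scalars $u_{x,i}\ge0$ such that
$$\sum_{i\in\Delta(x,x')}u_{x,i}u_{x',i}\ge1\qquad\text{whenever }f(x)\ne f(x').\tag{4}$$
This is the minimax form in [4, Theorem 3.1]. Cauchy–Schwarz gives $1\le\mathrm{Adv}^+(f)\le\mathrm{Adv}^\pm(f)$.

**Examples.** Both bounds equal $m$ for parity. They differ for the following two tasks, where $|\Sigma|=m$.

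- *All-different* asks whether the symbols are distinct. Here $\mathrm{Adv}^\pm=\Theta(m^{2/3})$ [19, 20, 21], while $\mathrm{Adv}^+\le\sqrt{2m}$ [4, Theorem 3.2]. Changing any one symbol of a permutation changes the answer, so (4) gives $\mathrm{Adv}^+\ge\sqrt m$.
- *Collision* asks whether $x$ is one-to-one or two-to-one, given that one of these holds. Here $\mathrm{Adv}^\pm=\Theta(m^{1/3})$ [19, 20, 22]. Inputs with different answers differ in at least $m/2$ places, so $u_{x,i}=\sqrt{2/m}$ shows $\mathrm{Adv}^+\le2$.

## 4 Approximation Ability

Can the neural module compensate for a shallow reasoning layer? Without locality, it can. For any target $Q^*$, the matrix $Q_\theta=(L+\mu)I-\mu L(Q^*)^{-1}$ lies in $\mathcal S_{\mu,L}$. With $s=1/L$, the vector $\kappa\,\mathtt{GD}^2(Q_\theta,b)$ equals $\mathtt{Opt}(Q^*,b)$ plus a fixed multiple of $b$. Two steps and a linear output layer therefore have zero error. Our first result shows that a local module cannot do this.

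**Theorem 4.1 (The convergence term is necessary).** *Let $\kappa\ge4$ and $1\le k\le m$. Let $x$ be uniform on $\{\pm1\}^m$, let $b$ be independent and uniform on the unit sphere of $\mathbb R^{2m}$, and put $M=1/\mu$. There is a local $Q^*$ such that, for every local $Q_\theta$ of any dimension and all matrices $R_1,R_2,R_3$, the loss*
$$\mathcal E=\mathbb E\,\big\|R_1\mathtt{Alg}^k(Q_\theta(x),R_2b)+R_3b-\mathtt{Opt}(Q^*(x),b)\big\|$$
*satisfies*
$$\mathcal E\ge \frac{M}{\sqrt\kappa}\,e^{-5k/\sqrt\kappa}\quad\text{for every linear layer},\qquad \mathcal E\ge\frac{M}{72\Lambda\kappa}\,e^{-50k/\kappa}\quad\text{for }\mathtt{GD},$$
*where $\Lambda=\max(1,\|R_1\|\|R_2\|)$.*

The proof is in Appendix A. This theorem concerns one hard target. The next two theorems cover every task.

**Main results.**

**Theorem 4.2 (Algorithm layers).** *Let $f$ be any task and $A=\mathrm{Adv}^\pm(f)$. Then*
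$$\gamma^2A^2\le k_{\mathtt{GD}}(f)\le\lceil3600A^2\rceil,\qquad \tfrac\gamma2A\le k_{\mathtt{NAG}}(f)\le\lceil243A\rceil,$$
$$4\gamma^2A^2\le\kappa_{\mathtt{Opt}}(f)\le1200A^2.$$
*The lower bound $\gamma A/2$ holds for every linear layer.*

**Theorem 4.3 (Recurrent layers).** *Let $f$ be any task and $A=\mathrm{Adv}^+(f)$. Then*
$$\gamma^2A\le k_{\mathtt{RNN}}(f)\le\lceil25A\rceil.$$
*More precisely, every stable RNN that solves $f$ at depth $k$ satisfies*
$$\frac{1-c_\phi^k}{1-c_\phi}\ge\gamma^2A.\tag{5}$$
*Conversely, for any $\mu<L$, some RNN with $k=\lceil25A\rceil$ and $c_\phi\le1-\frac1{21k}$ solves $f$.*

*Proof sketch.* Full proofs are in Appendices A–C.

For a linear layer, we write the output as a combination of powers of an orthogonal matrix. The difference between the scores of $x$ and $x'$ then telescopes into inner products indexed by $\Delta(x,x')$, which yields a solution of (3). Conversely, a solution of (3) defines a subspace. We let the coupling term penalize the distance to that subspace.

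For an RNN, inner products are not preserved, but distances remain controlled. One step increases the squared distance between two trajectories by at most $4\sum_{i\in\Delta(x,x')}\|y_i\|\|y_i'\|$. Summing over time yields (4).

For the converse, we prescribe ideal trajectories that carry the weights $u_{x,i}$ as a catalyst. Multiplication by the energy matrix pushes the catalysts apart. The cell restores them and spends the recovered distance on separating the two classes. This map is a strict contraction on the prescribed points, so a stable ReLU cell can realize it. The catalyst is small compared with the final output, so the true trajectory, which starts without it, ends with the same sign. ∎

**Table 1.** Least reasoning depth, up to constant factors.

| Task | GD | NAG | Stable RNN |
|---|---|---|---|
| Any $f$ | $\mathrm{Adv}^\pm(f)^2$ | $\mathrm{Adv}^\pm(f)$ | $\mathrm{Adv}^+(f)$ |
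| Parity | $m^2$ | $m$ | $m$ |
| All-different | $m^{4/3}$ | $m^{2/3}$ | $m^{1/2}$ |
| Collision | $m^{2/3}$ | $m^{1/3}$ | $1$ |

In particular, $k_{\mathtt{GD}}(f)=\Theta(k_{\mathtt{NAG}}(f)^2)$ for every task. The advantage of NAG suggested in [1] is always present and is always quadratic.

## 5 Generalization Ability

How many samples does a given depth require? Let $N_{\mathtt{Alg}}(k)$ be the largest size of a set $\mathcal X\subseteq\{\pm1\}^m$ on which every task has $k_{\mathtt{Alg}}(f)\le k$.

**Theorem 5.1.** *There is an absolute constant $C$ such that*
$$\log N_{\mathtt{GD}}(k)=\Theta\big(\sqrt k\log(2m/\sqrt k)\big)\qquad(C\le k\le m^2),$$
$$\log N_{\mathtt{NAG}}(k)=\Theta\big(k\log(2m/k)\big)\qquad(C\le k\le m).$$
*In contrast, $N_{\mathtt{RNN}}(100)\ge e^{m/8}$.*

*Proof.* On a binary alphabet, $Q_\theta(x)$ is affine in $x$. A task solved by NAG is therefore the sign of a polynomial of degree less than $k$. For GD, the tail bound (7) below lets us delete all Chebyshev terms beyond degree $\mathcal O(\sqrt k)$ without changing any sign. Signs of polynomials of degree $r\le m$ have VC dimension at most $\sum_{j\le r}\binom mj\le(em/r)^r$. Together with $N\le2^m$, this proves the upper bounds.

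For the lower bounds, take $1\le r\le m/2$ and $j=\lfloor\log_2(m/r)\rfloor$. Let $\mathcal X$ contain all concatenations of $r$ Hadamard codewords of length $2^j$, padded to length $m$. Then $|\mathcal X|=2^{jr}$. One quantum query identifies a Hadamard codeword [23], so every task on $\mathcal X$ has $\mathrm{Adv}^\pm=\mathcal O(r)$. Apply Theorem 4.2 with $r=\lfloor\sqrt{k/C}\rfloor$ or $r=\lfloor k/C\rfloor$.

For the RNN, Hoeffding's inequality shows that a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Greedy selection gives at least $e^{m/8}$ points at mutual distance at least $m/4$. On this set, $u_{x,i}=2/\sqrt m$ satisfies (4) for every task. Thus $\mathrm{Adv}^+\le4$, and Theorem 4.3 applies. ∎

The VC bounds show that tasks solved by GD or NAG at a fixed depth are learnable from polynomially many samples in $m$, at any width. For the RNN, label the last set at random and sample uniformly from it. Every learner with at most $e^{m/8}/2$ samples then has expected error at least $1/4$.

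## 6 Pros and Cons of Nonlinear Reasoning

**Convergence and stability.** The advantage of the RNN does not come from faster optimization. Comparing $Q=\mu I$ with $Q=LI$ in the definition of $c_\phi$ gives $\|V\|\|W_2^1\|\prod_{l\ge2}\|W^l\|\le2/(L-\mu)$. Hence $\|y_k\|\le2k\|b\|/(L-\mu)$, and the relative error at $Q=\mu I$ is at least $1-2k/(\kappa-1)$. A stable RNN thus needs $\Omega(\kappa)$ steps to minimize the energy, where NAG needs $\mathcal O(\sqrt\kappa)$. Ranking these layers by convergence gives the wrong order of expressiveness.

The relevant property is stability. The left side of (5) is the depth factor in the stability bound of [1, Appendix D]. By Theorem 4.3, its infimum over cells that solve $f$ is $\Theta(\mathrm{Adv}^+(f))$.

**Convex energies.** Chen et al. expect their conclusions to extend beyond quadratics. Consider
$$E(x,y)=(1-\alpha)E_0(y)+\alpha\sum_iE_i(x_i,y_i)+b^\top y,$$
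where $E_0$ and each $E_i(a,\cdot)$ are $\mu$-strongly convex and $L$-smooth, with minimum value zero at the origin. Define $k^{\rm cvx}_{\mathtt{GD}}$ and $\kappa^{\rm cvx}_{\mathtt{Opt}}$ by (2), with the same $M$.

**Theorem 6.1.** *Let $f$ be any task and $A=\mathrm{Adv}^+(f)$. Then*
$$\tfrac14\gamma^4A^2\le k^{\rm cvx}_{\mathtt{GD}}(f)\le\lceil3600A^2\rceil,\qquad \tfrac14\gamma^4A^2\le\kappa^{\rm cvx}_{\mathtt{Opt}}(f)\le1200A^2.$$
*In the upper bounds, the only nonquadratic term is the squared distance to a fixed polyhedral cone.*

The proof is in Appendices B and D. For collision, a convex energy with constant condition number suffices, while every quadratic energy needs $\kappa=\Omega(m^{2/3})$. The last construction in Theorem 5.1 applies here too. GD on convex energies therefore has exponential sample complexity at constant depth.

## 7 Conclusion and Discussion

With local perception, the depth of each layer in [1] is determined by an adversary bound of the task. Linear layers are governed by $\mathrm{Adv}^\pm$. Contractive recurrent cells and convex energies are governed by $\mathrm{Adv}^+$, and they pay for the smaller depth in sample complexity. We have not determined the depth under polynomial size constraints, or the depth of NAG on nonquadratic energies.

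## A Lower Bounds for Linear Layers

The map
$$H(Q)=\frac{(L+\mu)I-2Q}{L-\mu}$$
is a bijection from $\mathcal S_{\mu,L}$ to the symmetric matrices of norm at most one. By (1),
$$H_x:=H(Q_\theta(x))=(1-\alpha)H^0+\alpha\,\mathrm{diag}\big(H^i(x_i)\big),\tag{6}$$
where $H^0$ and all $H^i(a)$ are symmetric with norm at most one. We write the output of a layer as $p(H_x)b$ with $p=\sum_ja_jT_j$, where $T_j$ are the Chebyshev polynomials. Let $\|p\|_\infty$ be the supremum of $|p|$ on $[-1,1]$.

**Lemma A.1.** *Let $\|w\|=\|b\|=1$ and $h(x)=\langle w,p(H_x)b\rangle$. Suppose $f(x)(h(x)-\tau)\ge\rho>0$ on $\mathcal X$. Then $\mathrm{Adv}^\pm(f)\le B/\rho$ for $B=\sum_jj|a_j|$. If $p$ is a polynomial, this also holds for $B=2\deg(p)\|p\|_\infty$.*

*Proof.* We first use the walk construction of [24, 11]. Dilate each of $H^0,H^1(x_1),\dots,H^m(x_m)$ to a symmetric orthogonal matrix by
$$H\mapsto\begin{pmatrix}H&\sqrt{I-H^2}\\ \sqrt{I-H^2}&-H\end{pmatrix}.$$
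Let $S_x=S^0\oplus S^1(x_1)\oplus\dots\oplus S^m(x_m)$ be the direct sum of the dilations. The isometry
$$Jy=\sqrt{1-\alpha}\,(y,0)\oplus\bigoplus_i\sqrt\alpha\,(y_i,0)$$
satisfies $J^\top S_xJ=H_x$. Put $R=2JJ^\top-I$ and $U_x=RS_x$. Then $U_x$ is orthogonal, $J^\top U_xJ=H_x$, and $(U_x+U_x^{-1})J=2JH_x$. The Chebyshev recurrence gives $J^\top U_x^jJ=T_j(H_x)$.

Telescoping the differences of powers gives
$$h(x)-h(x')=\sum_{j,l\ge0}a_{j+l+1}\big\langle\xi_{x,j},(S_x-S_{x'})\eta_{x',l}\big\rangle,$$
where $\xi_{x,j}=RU_x^{-j}Jw$ and $\eta_{x,l}=U_x^lJb$ are unit vectors. We rewrite this as $\langle\xi_x,(S_x-S_{x'})\eta_{x'}\rangle$ with $\|\xi_x\|^2,\|\eta_x\|^2\le B$. Here $\xi_x$ and $\eta_x$ are tuples of vectors, and $S_x$ acts on each entry.

For the first value of $B$, index the tuples by $(j,l)$. Take entries $|a_{j+l+1}|^{1/2}\xi_{x,j}$ and $\mathrm{sign}(a_{j+l+1})|a_{j+l+1}|^{1/2}\eta_{x,l}$.

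For the second value, note that $a_j=\frac1\pi\int_0^{2\pi}p(\cos t)e^{-\mathrm ijt}\,dt$ for $j\ge1$. By Cauchy–Schwarz and Parseval, the Hankel matrix $(a_{j+l+1})$ has norm at most $2\|p\|_\infty$. Take entries $\xi_{x,j}$ and $\sum_la_{j+l+1}\eta_{x,l}$ for $0\le j<\deg p$. The two tuples have norms at most $\sqrt{\deg p}$ and $2\|p\|_\infty\sqrt{\deg p}$. Rescale them by reciprocal constants.

Let $\xi_x^i$ and $\eta_x^i$ be the components on which $S^i$ acts. Define
$$v_{x,i}=\begin{cases}\big(S^i(x_i)\xi^i_x,\ \xi_x^i\big),&f(x)=1,\\ \big(\eta_x^i,\ -S^i(x_i)\eta_x^i\big),&f(x)=-1.\end{cases}$$
Then $\sum_i\|v_{x,i}\|^2\le2B$. If $f(x)=1$ and $f(x')=-1$, then
$$\sum_{i\in\Delta(x,x')}\langle v_{x,i},v_{x',i}\rangle=h(x)-h(x').$$

Finally, let $\psi_x(t)=e^{-t|h(x)-\tau|}\in L^2(0,\infty)$. We have $\|\psi_x\|^2\le1/(2\rho)$, and $\langle\psi_x,\psi_{x'}\rangle=1/(h(x)-h(x'))$ for such pairs. Thus $u_{x,i}=v_{x,i}\otimes\psi_x$ satisfies (3) with value at most $B/\rho$. ∎

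**Proof of the lower bounds in Theorem 4.2.** Scale $b$ to have norm one. Taking $Q$ to be a multiple of the identity shows that $\|p\|_\infty\le M$. For a linear layer, Lemma A.1 with $\rho=\gamma M$ gives $A\le2k/\gamma$.

The GD output is $-s\sum_{t<k}(I-sQ)^tb$, and
$$I-sQ=\Big(1-s\frac{L+\mu}2\Big)I+s\frac{L-\mu}2H(Q)$$
has nonnegative coefficients. Hence $-p(z)/\|p\|_\infty$ is a convex combination of the monomials $z^t$ with $t<k$. As in [25], $z^t=\mathbb E\,T_{|X_t|}(z)$, where $X_t$ is a sum of $t$ independent random signs. This follows by substituting $z=\cos\vartheta$. Cauchy–Schwarz and Hoeffding's inequality give
$$\sum_jj|a_j|\le\sqrt k\,\|p\|_\infty,\qquad \sum_{j\ge r}|a_j|\le2e^{-r^2/(2k)}\|p\|_\infty.\tag{7}$$
Therefore $A\le\sqrt k/\gamma$.

For $\mathtt{Opt}$, put $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The Poisson kernel expansion reads
$$Q^{-1}=\frac1{\sqrt{\mu L}}\Big(I+2\sum_{j\ge1}\zeta^jT_j(H(Q))\Big).\tag{8}$$
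Thus $\sum_jj|a_j|=(\kappa-1)/(2\sqrt{\mu L})\le M\sqrt\kappa/2$, and $A\le\sqrt\kappa/(2\gamma)$. ∎

**Proof of Theorem 4.1.** We encode parities along a cycle, adapting [26]. Define an orthogonal matrix $Z_x$ by $Z_xe_{2i-1}=x_ie_{2i}$ and $Z_xe_{2i}=e_{2i+1}$, with indices modulo $2m$. Define $Q^*$ by $H(Q^*(x))=(Z_x+Z_x^\top)/2$. This has the form (6) with $\alpha=1/2$. By (8),
$$Q^*(x)^{-1}=\frac M{\sqrt\kappa}\sum_{j\in\mathbb Z}\zeta^{|j|}Z_x^j.$$

Fix $1\le r\le k$ and test the error against the unit vector $Z_x^{2r}b$. The nonzero entries of every power of $Z_x$ are monomials, which have nonnegative means. Since $b$ is isotropic,
$$\mathbb E\langle Z_x^{2r}b,Q^*(x)^{-1}b\rangle\ge M\zeta^{2r}/\sqrt\kappa.$$
Each nonzero entry of $Z_x^{2r}$ is a product of $r$ distinct signs. It is therefore orthogonal to all polynomials of degree less than $r$. This removes $R_3b$ and the terms $T_j(H_x)$ with $j<r$, so
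$$\mathcal E\ge M\zeta^{2r}/\sqrt\kappa-\Lambda\sum_{j\ge r}|a_j|.\tag{9}$$
Put $\beta=\ln(1/\zeta)$. For $\kappa\ge4$ we have $\beta\le2\ln3/\sqrt\kappa$. Taking $r=k$ proves the first claim.

For GD, $\|p\|_\infty\le M$. Let $\nu=\ln(4\Lambda\sqrt\kappa)$ and $r=\lceil4k\beta+\sqrt{2k\nu}\rceil$, so that $r^2/(2k)\ge2r\beta+\nu$. If $r\le k$, then (7) and (9) give $\mathcal E\ge Me^{-2r\beta}/(2\sqrt\kappa)$. If $r>k$, the same inequality follows from (9) with $k$ in place of $r$. The second claim now follows from
$$2r\beta\le10k\beta^2+\nu+2\beta\le50k/\kappa+\nu+\ln9.\qquad∎$$

## B Construction of the Energies

We prove the upper bounds in Theorems 4.2 and 6.1 together. Take optimal vectors $u_{x,i}$ for (3) in the quadratic case, or optimal scalars for (4) in the convex case. Let $A\ge1$ be their value.

Let $e_\circ$ and $(e_a)_{a\in\Sigma}$ be orthonormal. Following [7], use $\langle e_\circ+e_a,e_\circ-e_{a'}\rangle=\mathbf 1[a\ne a']$ to define
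$$\xi_x=\bigoplus_iu_{x,i}\otimes(e_\circ+e_{x_i}),\qquad \eta_x=\bigoplus_iu_{x,i}\otimes(e_\circ-e_{x_i}).$$
Both have squared norm at most $2A$. For opposite labels, $\langle\xi_x,\eta_{x'}\rangle$ equals one in the quadratic case and is at least one in the convex case.

Let $\Pi_x=\bigoplus_iI\otimes\frac12(e_\circ-e_{x_i})(e_\circ-e_{x_i})^\top$. This orthogonal projection annihilates $\xi_x$ and fixes $\eta_x$. Add to the first block a new coordinate $e$, on which $\Pi_x$ vanishes.

Put $\beta=1/(4\sqrt A)$ and consider the vectors $e+\beta\xi_x$ with $f(x)=1$. Let $\mathcal C$ be their span in the quadratic case and their conic hull in the convex case. Set $\kappa=1200A^2$ and
$$F_x(y)=\|y\|^2+\frac{\kappa-1}2\big(\mathrm{dist}(y,\mathcal C)^2+\|\Pi_xy\|^2\big),\qquad E(x,y)=\frac\mu2F_x(y)-\mu\langle e,y\rangle.$$
Half the squared distance to a closed convex set is convex and $1$-smooth. So $E$ is an admissible energy with $\alpha=1/2$ and $b=-\mu e$. It is quadratic when $\mathcal C$ is a subspace.

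**The exact layer.** Let $y^*$ be the minimizer and $h(x)=\langle e,y^*\rangle$. Since $F_x$ is positively homogeneous of degree two,
$$h(x)=F_x(y^*)=\max_y\big(2\langle e,y\rangle-F_x(y)\big).$$
If $f(x)=1$, both penalties vanish on the ray through $e+\beta\xi_x$. Maximizing along this ray gives $h(x)\ge1/(1+2\beta^2A)=8/9$.

If $f(x)=-1$, the vector $e-\eta_x/\beta$ has nonpositive inner product with every point of $\mathcal C$. Therefore
$$h(x)\le\|e-\eta_x/\beta\|\,\mathrm{dist}(y^*,\mathcal C)+\|\eta_x/\beta\|\,\|\Pi_xy^*\|\le\sqrt{1+64A^2}\,\sqrt{\frac{2h(x)}{\kappa-1}}.$$
This gives $h(x)\le130/1199<1/9$. With $w=e$ and $\tau=1/2$, the left side of (2) is at least $7/18$, while $M=1$.

**Unrolled layers.** Take $s=1/L$ and note that $\|y^*\|\le1$. For GD, $M\le1$ and $\|y_k-y^*\|\le(1-1/\kappa)^k<1/18$ once $k\ge3\kappa$.

For NAG we use the guarantee [8, Theorem 2.2.3]
$$E(y_t)-E(y^*)\le(1-\kappa^{-1/2})^t\Big(E(0)-E(y^*)+\frac\mu2\|y^*\|^2\Big).$$
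It gives $\|y_t-y^*\|^2\le2e^{-t/\sqrt\kappa}$ for every $Q\in\mathcal S_{\mu,L}$. Thus $M\le1+\sqrt2$, and the error is below $1/18$ once $k\ge7\sqrt\kappa$.

In both cases the left side of (2) is at least $1/3>M/8$. Since $3\kappa=3600A^2$ and $7\sqrt\kappa<243A$, the bounds follow. ∎

## C Recurrent Layers

### C.1 Lower bound

Write $W_1^1+W_2^1Q=X+YH(Q)$, and let $\Lambda=\|V\|\prod_{l\ge2}\|W^l\|$. If $\|\delta\|=\|\omega\|$, some symmetric orthogonal matrix maps $\delta$ to $\omega$. Hence $\Lambda\|X\delta+Y\omega\|\le c_\phi\|\delta\|$. A ball is the convex hull of its boundary, so for all $\delta,\omega$,
$$\Lambda\|X\delta+Y\omega\|\le c_\phi\max(\|\delta\|,\|\omega\|).\tag{10}$$

By (6) and convexity of the squared norm,
$$\|H_xy-H_{x'}y'\|^2\le\|y-y'\|^2+4\sum_{i\in\Delta(x,x')}\|y_i\|\|y_i'\|.\tag{11}$$
Indeed, $H^0$ and the unchanged blocks are nonexpansive. A changed block contributes at most $(\|y_i\|+\|y_i'\|)^2\le\|y_i-y_i'\|^2+4\|y_i\|\|y_i'\|$.

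Let $y_t$ and $y_t'$ be the trajectories on inputs $x,x'$ with opposite labels. ReLU is nonexpansive, so (10) and (11) give
$$\|y_{t+1}-y_{t+1}'\|^2\le c_\phi^2\Big(\|y_t-y_t'\|^2+4\sum_{i\in\Delta(x,x')}\|y_{t,i}\|\|y'_{t,i}\|\Big).$$
By (2), $\|y_k-y_k'\|\ge2\gamma M$. Iterating and using $c_\phi<1$, we get
$$\gamma^2M^2\le\sum_{i\in\Delta(x,x')}\sum_{t<k}c_\phi^{k-1-t}\|y_{t,i}\|\|y'_{t,i}\|.$$
Define $u_{x,i}\ge0$ by $u_{x,i}^2=(\gamma M)^{-2}\sum_{t<k}c_\phi^{k-1-t}\|y_{t,i}\|^2$. These numbers satisfy (4) by Cauchy–Schwarz, and $\sum_iu_{x,i}^2\le\gamma^{-2}\sum_{t<k}c_\phi^t$. This proves (5). ∎

### C.2 Interpolation by half-space projections

**Lemma C.1.** *Let $(P_j)_{j=0}^N$ and $(P_j')_{j=0}^N$ be affinely independent families in a Euclidean space, with $N\ge1$. Suppose $\|P_j'-P_l'\|<\|P_j-P_l\|$ for all $j\ne l$. Then some finite composition of half-space projections, followed by an isometry, maps each $P_j$ to $P_j'$.*

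*Proof.* A symmetric matrix $G$ with zero diagonal contains the squared distances of a nondegenerate simplex exactly when $\big(\frac12(G_{0j}+G_{0l}-G_{jl})\big)_{j,l\ge1}$ is positive definite. Such matrices form an open convex set. Inside it, choose a compact convex neighborhood $\mathcal K$ of the segment between the matrices $G$ and $G'$ of the two families.

Order the vertices with $j$ last. The Cholesky factor of the Gram matrix gives coordinates that depend smoothly on the squared distances. Only its last row depends on the distances to $j$. Hence there is a constant $C$ with the following property. Within $\mathcal K$, any change of at most $\varepsilon$ in the squared distances to one vertex is realized by moving that vertex alone, by at most $C\varepsilon$.

Let $\Gamma=G-G'$, whose off-diagonal entries lie in some interval $[\Gamma_-,\Gamma_+]$ with $\Gamma_->0$. Perform $n$ rounds. In each round, move every vertex $j$ in turn so that its squared distance to each $l\ne j$ falls by $\Gamma_{jl}/(2n)$. A round subtracts $\Gamma/n$ from the matrix. For large $n$, all intermediate matrices lie in $\mathcal K$, and the last one is $G'$.

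Suppose a vertex moves from $p$ to $p'$, and let $q$ be any other vertex. For large $n$,
$$2\langle p-p',q-p'\rangle=\|p-p'\|^2+\|q-p'\|^2-\|q-p\|^2\le\Big(\frac{C\Gamma_+}{2n}\Big)^2-\frac{\Gamma_-}{2n}\le0.$$
So projection onto $\{y:\langle p-p',y-p'\rangle\le0\}$ performs the move and fixes all other vertices. The final simplex is congruent to $(P_j')$. ∎

### C.3 Upper bound

Let $u_{x,i}$ be optimal for (4). Put $k=\lceil25A\rceil\ge25$ and $c=1-\frac1{20k}$. Then $c^k\ge0.95$ and $c^{2k}\ge0.9$.

**The neural module.** Give each block the orthonormal basis $e_\circ,(e_a)_{a\in\Sigma}$. Take $\alpha=1$, and let $H^i(a)$ swap $e_\circ$ with $e_a$ and fix all other coordinates. Add to the first block further fixed coordinates $e'$, $e''$, $e_*$, and $e_{x,t}$ for $x\in\mathcal X$ and $0\le t\le k$.

Define the catalyst $v_x=\sqrt{5k}\bigoplus_iu_{x,i}e_\circ$. It satisfies $\|H_xv_x\|^2=\|v_x\|^2\le5kA$ and
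$$\langle v_x,v_{x'}\rangle-\langle H_xv_x,H_{x'}v_{x'}\rangle=5k\sum_{i\in\Delta(x,x')}u_{x,i}u_{x',i}.\tag{12}$$

**Ideal trajectories.** Let $z_0=3$ and $z_{t+1}=c(z_t+1)$. Then $3\le z_t\le t+3$ and $z_k\ge0.95k$. Define
$$\bar y_t(x)=z_t\big(e'+f(x)e''\big)+c^tv_x+2^{-t}e_{x,t}.$$
For $0\le t<k$, put $P_{x,t}=H_x\bar y_t(x)$ and
$$P'_{x,t}=\frac{\bar y_{t+1}(x)}c=(z_t+1)\big(e'+f(x)e''\big)+c^tv_x+\frac{2^{-t}}{2c}e_{x,t+1}.$$
Add the pair $P_\varnothing=0$ and $P'_\varnothing=3e'$. The coordinates $e_{x,t}$ make both families affinely independent. Since $2c>1$, their contribution to every distance strictly decreases from $P$ to $P'$.

For $(x,t)\ne(x',t')$, equation (12) gives
$$\|P_{x,t}-P_{x',t'}\|^2-\|P'_{x,t}-P'_{x',t'}\|^2>10k\,c^{t+t'}\!\!\sum_{i\in\Delta(x,x')}\!\!u_{x,i}u_{x',i}-4(z_t+z_{t'}+1)\,\mathbf 1[f(x)\ne f(x')].$$
For equal labels, the right side is nonnegative. For opposite labels, it is at least $9k-(8k+20)>0$. For the added pair,
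$$\|P_{x,t}\|^2-\|P'_{x,t}-3e'\|^2>2z_t^2-(z_t-2)^2-(z_t+1)^2=2z_t-5>0.$$
Lemma C.1 therefore applies in the space $e_*^\perp$.

**The cell.** On a bounded set, projection onto $\{y:\langle\nu,y\rangle\ge\beta\}$ with $\|\nu\|=1$ equals $U^\top(\sigma(Uy+a)-a)$. Here $U$ is orthogonal with first row $\nu^\top$, and $a=(-\beta,R,\dots,R)$ with $R$ large. Merging consecutive affine maps, we obtain isometries $\Omega_j(y)=U_jy+a_j$ such that
$$\Omega_{\ell+1}\circ\sigma\circ\Omega_\ell\circ\dots\circ\sigma\circ\Omega_1$$
maps each $P$ to the corresponding $P'$.

We remove the biases using the coordinate $e_*$. For $B>0$, set
$$W^j=\begin{pmatrix}U_j&a_j/B\\0&1\end{pmatrix},\qquad V=c\begin{pmatrix}U_{\ell+1}&a_{\ell+1}/B\\0&0\end{pmatrix},$$
$$W_1^1=\frac{L+\mu}{L-\mu}W^1,\qquad W_2^1=-\frac2{L-\mu}W^1,\qquad b=-\frac{L-\mu}2Be_*.$$
For large $B$,
$$c_\phi\le c\prod_{j=1}^{\ell+1}(1+\|a_j\|/B)\le1-\frac1{21k}.$$
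The update is $y_{t+1}=\Psi(H(Q)y_t)$, where $\Psi(y)=V\sigma(W^\ell\cdots\sigma(W^1(y+Be_*)))$ is nonexpansive. By construction, $\Psi(0)=3ce'$ and $\Psi(H_x\bar y_t(x))=\bar y_{t+1}(x)$.

**The true trajectory.** For every $Q\in\mathcal S_{\mu,L}$ we have $\|y_{t+1}\|\le\|y_t\|+3$, so $M\le3k$. On input $x$, nonexpansiveness gives
$$\|y_k-\bar y_k(x)\|\le\|\bar y_0(x)\|\le\sqrt{19+5kA}\le k/2.$$
Hence $f(x)\langle e'',y_k\rangle\ge z_k-k/2\ge0.45k>M/8$. This completes the proof of Theorem 4.3. ∎

## D Lower Bounds for Convex Energies

Suppose GD solves $f$ at depth $k$. Put $q=1-s\mu$ and $K=\sum_{t<k}q^t$, so that $M=s\|b\|K$. Each of the maps $I-s\nabla E_0$ and $I-s\nabla E_i(a,\cdot)$ fixes zero and is $q$-Lipschitz. In particular, $\|y_t\|\le M$ for $t\le k$.

Define $r_{t,i}=s\big(\nabla E_i(x_i,y_{t,i})-\mu y_{t,i}\big)$. The function $E_i(x_i,\cdot)-\frac\mu2\|\cdot\|^2$ is nonnegative and $L$-smooth, so
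$$\|r_{t,i}\|^2\le2Ls^2E_i(x_i,y_{t,i})\le4sE_i(x_i,y_{t,i}).$$
GD does not increase the energy, so $\alpha\sum_iE_i(x_i,y_{t,i})\le\|b\|M$. It follows that $\alpha\sum_i\|r_{t,i}\|^2\le4M^2/K$. Define $\omega_{t,i}\ge0$ by
$$\omega_{t,i}^2=\|y_{t,i}\|^2+\frac{\alpha K}4\|r_{t,i}\|^2,\qquad\text{so that}\qquad\sum_i\omega_{t,i}^2\le2M^2.$$

Let primes denote the trajectory on an input $x'$ with the opposite label. Fix a block $i\in\Delta(x,x')$ and drop the indices $t,i$. The vectors $a=qy-r$ and $a'=qy'-r'$ satisfy $\|a\|\le q\|y\|$ and $\|a'\|\le q\|y'\|$. Also, $q^2\langle y,y'\rangle-\langle a,a'\rangle=\langle r,qy'\rangle+\langle a,r'\rangle$. Therefore
$$\|a-a'\|^2\le q^2\|y-y'\|^2+2\|r\|\|y'\|+2\|y\|\|r'\|.$$
The coupling term and the unchanged blocks contract distances by $q$. Convexity of the squared norm and Cauchy–Schwarz now give
$$\|y_{t+1}-y_{t+1}'\|^2\le q^2\|y_t-y_t'\|^2+\frac4{\sqrt K}\sum_{i\in\Delta(x,x')}\omega_{t,i}\omega_{t,i}'.$$
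Iterate this inequality and use $\|y_k-y_k'\|\ge2\gamma M$. As in Appendix C.1, the numbers defined by
$$u_{x,i}^2=\frac1{\gamma^2M^2\sqrt K}\sum_{t<k}q^{k-1-t}\omega_{t,i}^2$$
satisfy (4). Their value is at most $2\sqrt K/\gamma^2$. Hence $k\ge K\ge\gamma^4A^2/4$.

If the exact layer solves $f$, run GD with $s=1/L$. Then $K\le\kappa$, and for large $k$ it solves $f$ with any margin $\gamma'<\gamma$. Letting $\gamma'\uparrow\gamma$ gives $\kappa\ge\gamma^4A^2/4$. Together with Appendix B, this proves Theorem 6.1. ∎
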